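\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thm-restate}
\usepackage{natbib,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tTheta}{\widetilde{\Theta}}

\title{How Many Goals Break the Barrier in\\ Bellman-Based Reinforcement Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enforcing the Bellman equation on sampled states can take exponentially many attempts on an aggregation of $K$ easy sub-problems, even with hindsight replay of the visited states. One abstract goal per sub-problem removes this barrier. We ask how few goals suffice. Suppose that the prior has at most $q\le K$ hypotheses per sub-problem, mutually exclusive and without dead ends. Then the answer is $\tTheta(q)$. A fixed family of $O(q\log^2K)$ goals solves every such aggregation in polynomially many attempts, while every family of at most $\frac q6\ln(K/q)$ goals needs $\exp(\Omega(\sqrt{K/q}))$ attempts on some of them. The usual kinds of goals are much weaker: one needs $\tTheta(\sqrt{Kq})$ goals that count solved sub-problems, or $\tTheta(K)$ goals that ask for a subset of them. If the hypotheses may overlap and be correlated, counting becomes optimal up to logarithmic factors.
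\end{abstract}

\section{Introduction}

An algorithm that learns to guide its own search spends most of its time failing, so its efficiency depends on what it learns from a failure. Consider a theorem prover that must establish $K$ independent lemmas. The news that the whole proof was rejected says almost nothing about which lemma to reconsider.

\citet{pinon2025barriers} turned this observation into a barrier for Reinforcement Learning (RL). Their algorithm keeps a set of candidate value functions, samples attempts under their guidance, and discards the candidates that violate the Bellman equation on a sampled state. On suitable aggregations of $K$ satisfiability instances, it needs at least $2^{K-1}$ attempts in expectation. So does Hindsight Experience Replay (HER) \citep{andrychowicz2017hindsight} when its goals are the visited states. They remark that HER also allows \emph{abstract} goals, which might escape the barrier.

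The $K$ goals ``solve sub-problem $k$'' do escape it, since they give the learner separate feedback on every sub-problem. This leaves a quantitative question. \emph{How many abstract goals are needed, and which ones?}

Two kinds of goals suggest themselves. A \emph{subset goal} asks to solve a prescribed group of sub-problems. A \emph{counting goal} asks to solve at least a prescribed number of them, as partial credit does. With a constant number of hypotheses per sub-problem, we show that about $K$ goals of the first kind are needed, and about $\sqrt K$ of the second.

Our main result is that other goals do exponentially better. A long unsuccessful run yields many hypotheses whose pairwise disagreements all look alike to the goals. Good goals should therefore form a Ramsey colouring of pairs of hypotheses. The difficulty is that the colouring must be monotone, because an optimal value cannot rise when one more sub-problem is lost. We construct a suitable colouring from $O(\log^2K)$ goals, and we prove that $\Omega(\log K)$ goals are necessary.

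\paragraph{Related work}
Our starting point is \citet{pinon2025barriers}, whose lower bounds concern the case with no abstract goal. Earlier limitations on value-based methods rely on unknown dynamics \citep{sun2019model}. Goal-dependent value functions are developed by \citet{sutton2011horde} and \citet{schaul2015universal}. \citet{saxena2026vadar} report empirical gains from learning one value per sub-goal, and \citet{fu2026long} compare all-or-nothing rewards with partial credit. The Boolean task algebra \citep{tasse2020boolean,terres2026goal} counts the value functions needed to \emph{represent} composite tasks, whereas we count those needed to \emph{learn} one task quickly.

The closest quantitative work is \citet{chen2026matched}. For a given family of conjunctive tasks, which are our subset goals, they determine the optimal time of a policy-gradient flow. Their obstruction is a set of primitives that every task either misses or meets in many elements, and our lower bound for subset goals uses the same obstruction. They also analyze given non-conjunctive rewards. Here we optimize over all families of goals of a given size.

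Our upper bounds follow the eluder argument of \citet{russo2013eluder} and \citet{wen2013efficient}. Our goals are random monotone formulas of depth three, in the spirit of \citet{ajtai1993influence} and \citet{talagrand1996increasing}. Other classical tools are credited where they are used.

\paragraph{Contributions}
Let $q$ bound the number of hypotheses per sub-problem.
\begin{itemize}
\item We extend the barrier to every small family of abstract goals (Theorem~\ref{thm:lower}).
\item We construct $O(q\log^2K)$ goals that break it when the hypotheses are mutually exclusive (Theorem~\ref{thm:upper}). Without dead ends, and for $q\le K^{1-\varepsilon}$, this number is optimal up to one factor $\log K$.
\item With Theorem~\ref{thm:general}, we determine every entry of Table~\ref{tab:main} up to logarithmic factors.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
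 & Exclusive priors & All priors\\
\midrule
Subset goals & $\tTheta(K)$ & $\tTheta(K)$\\
Counting goals & $\tTheta(\sqrt{Kq})$ & $\tTheta(\sqrt{Kq})$\\
Arbitrary goals & $\tTheta(q)$ & $\tTheta(\sqrt{Kq})$\\
\bottomrule
\end{tabular}
\caption{Number of goals necessary and sufficient for $K^{O(1)}$ expected attempts, for $3\le q\le K$ and priors without dead ends. The first column also holds for $q=2$.}
\label{tab:main}
\end{table}

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:lower} gives the algorithm and the lower bounds, and Section~\ref{sec:upper} gives the goals and their guarantees. Section~\ref{sec:disc} discusses the scope of the results. The appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

We write $[K]=\{1,\ldots,K\}$, $[s,a]$ for concatenation, and $\triangle$ for symmetric difference. The notation $\tTheta$ hides powers of $\log K$. For two words $y,z$ of length $K$, their \emph{difference} is the set $d(y,z)=\{k: y_k\neq z_k\}$, and their distance is $|d(y,z)|$.

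An \emph{aggregation} of satisfiable CNF-SAT instances $p_1,\ldots,p_K$ is their conjunction on disjoint sets of variables. Its $n$ variables are assigned in a fixed order, which may interleave the sub-problems arbitrarily. A \emph{state} is a prefix $s\in\{0,1\}^i$ with $0\le i\le n$, and $s^{(k)}$ is the part of $s$ that belongs to $p_k$.

A \emph{value function} for $p_k$ maps the prefixes of its assignments to $\{0,1\}$, and maps the empty prefix to $1$. It \emph{accepts} the prefixes of value $1$ and \emph{rejects} the others. The optimal value function $v_k^*$ accepts exactly the prefixes of solutions.

\begin{definition}
A \emph{$q$-prior} is a set $V\subseteq V_1\times\cdots\times V_K$ that contains $h^*=(v_1^*,\ldots,v_K^*)$, where each $V_k$ is a set of at most $q$ value functions for $p_k$. It is \emph{factorized} if it is the whole product. For a hypothesis $h=(h_1,\ldots,h_K)$ and a state $s$, let
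\[
D(h,s)=\{k\in[K]: h_k\text{ rejects }s^{(k)}\}.
\]
\end{definition}

Thus $D(h,s)$ is the set of sub-problems that $h$ considers lost. For a complete assignment $x$, the set of sub-problems that actually fail is $F(x)=D(h^*,x)$.

\section{Limitation on the Bellman Equation with Few Abstract Goals}\label{sec:lower}

\subsection{The Algorithm}

An abstract goal specifies which sets of failed sub-problems are tolerated.

\begin{definition}
A \emph{goal} is a family $g$ of subsets of $[K]$ that is closed under taking subsets. An assignment $x$ reaches $g$ if $F(x)\in g$. The universal value function of a hypothesis $h$ is
\[
v_h(s,g)=\ind[D(h,s)\in g].
\]
The \emph{main goal} is $g_0=\{\emptyset\}$. A \emph{subset goal} has the form $\{D: D\cap S=\emptyset\}$, and a \emph{counting goal} has the form $\{D:|D|\le\theta\}$.
\end{definition}

The value $v_h(s,g_0)=\prod_kh_k(s^{(k)})$ is the product used by \citet{pinon2025barriers}. Also, $v_{h^*}(s,g)=1$ exactly when $g$ can be reached from $s$.

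Closure under subsets is forced if the optimal value of a goal is to be a fixed function of the optimal values of the sub-problems. Indeed, every step from $D$ to $D\cup\{k\}$ occurs in some aggregation, and optimal values never increase along a trajectory.

The Bellman equations for a goal $g$, at an incomplete state $s$ and at a complete assignment $x$, are
\begin{align}
v_h(s,g)&=\max\{v_h([s,0],g),\,v_h([s,1],g)\},\label{eq:inner}\\
v_h(x,g)&=\ind[F(x)\in g].\label{eq:leaf}
\end{align}
We keep the sampling policy of \citet{pinon2025barriers}.

\begin{definition}
Let $V[s]$ be the number of $h\in V$ with $v_h(s,g_0)=1$. At state $s$, the policy $\pi^V$ appends $a\in\{0,1\}$ with probability proportional to $V[[s,a]]$, and uniformly if both numbers are zero.
\end{definition}

\begin{algorithm}[ht]
\caption{Learning with the Bellman equation and abstract hindsight goals.}
\label{alg:main}
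\textbf{Inputs:} an aggregation; a $q$-prior $V^0$; a set $G$ of $m$ goals
\begin{algorithmic}
\For{$t\gets0,1,\ldots$}
  \State $x^t\sim\pi^{V^t}$
  \If{$F(x^t)=\emptyset$}
    \State \textbf{output} $x^t$ and stop
  \EndIf
  \State $V^{t+1}\gets V^t$
  \For{$g\in G\cup\{g_0\}$}
    \State remove from $V^{t+1}$ every $h$ violating \eqref{eq:inner} at a proper prefix of $x^t$, or \eqref{eq:leaf} at $x^t$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} always aims at the main goal, and replays each attempt for all the goals. We omit the state-to-state equations of HER, which remove no hypothesis under the assumptions of \citet{pinon2025barriers}. Let $T$ be the number of attempts, including the successful one.

The \emph{signature} of a set $D$ is $R(D)=(\ind[D\in g])_{g\in G\cup\{g_0\}}$. Taken over all goals, Equation~\eqref{eq:leaf} reads $R(D(h,x))=R(F(x))$.

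We record one fact for later use. Suppose that each $h_k$ accepts exactly the prefixes of some set of assignments. Then $D(h,s)$ is contained in both sets $D(h,[s,a])$ and equals one of them, so $h$ satisfies \eqref{eq:inner} for every goal. In particular, $h^*$ is never removed.

\subsection{Counterexamples}

Our counterexamples mix sub-problems that the prior has mastered with sub-problems on which it can only guess.

\begin{definition}
A \emph{guess} is a value function that accepts exactly the prefixes of one assignment. A \emph{guessing problem with hard set $U\subseteq[K]$} is an aggregation of instances with unique solutions, together with the following factorized prior. For $k\in U$, the set $V_k$ consists of $q$ distinct guesses, one of them correct. For $k\notin U$, it consists of the correct guess alone.
\end{definition}

\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
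Let $q\ge2$, let $G$ be any set of $m\ge0$ goals, and put $\mu=m+1$. For each bound below, there is a set $U$ such that the bound holds on every guessing problem with hard set $U$.
\begin{enumerate}
\item $\E[T]\ge\frac12\exp\big(\frac{K}{10q}\,e^{-3m/q}\big)$.
\item $\E[T]\ge\frac12\big(\frac{q}{e\mu}\big)^{\lceil K/\mu\rceil}$.
\item If $G$ consists of subset goals, $\E[T]\ge\frac1{2\mu}\,q^{\lceil K/\mu\rceil}$.
\item If $G$ consists of counting goals, $\E[T]\ge\frac14\exp\big(\frac{Kq}{128\mu(\mu+q)}\big)$.
\end{enumerate}
\end{restatable}

The proof is in Appendix~\ref{app:main}. Its idea is that a typical attempt fails on all of $U$ except a fraction $1/q$. If some goal distinguishes between such outcomes, we shrink $U$ slightly so that this goal is always reached. Each goal causes at most one such step. At the end, the goals say nothing about a typical attempt.

\paragraph{Interpretation of Theorem~\ref{thm:lower}}
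For $m=0$ and $q=2$, item 3 is the known bound $2^{K-1}$. Item 1 shows that, for constant $q$, no constant number of goals removes the exponential growth in $K$. More generally, $m\le\frac q6\ln(K/q)$ leaves at least $\frac12\exp(\sqrt{K/q}/10)$ expected attempts.

Now suppose that $q\le K$ and that we want $K^{O(1)}$ expected attempts. Item 1 requires $m=\Omega(q\log K)$ when $q\le K^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Item 2 requires $m=\Omega(\min\{q,K/\log K\})$ in all cases. Items 3 and 4 require $\Omega(K/\log K)$ subset goals and $\Omega(\sqrt{Kq}/\log K)$ counting goals.

\section{Positive Result for the Bellman Equation with Few Abstract Goals}\label{sec:upper}

The lower bound for arbitrary goals is far smaller than those for subset and counting goals. We now show that it is nearly attained.

\subsection{The Goals}\label{sec:goals}

Set
\[
\eta=\frac1{40q},\qquad w=\Big\lceil\frac{104\ln K}{\eta}\Big\rceil,\qquad\gamma=\frac1{5w},\qquad M=K^8.
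\]
Partition $[K]$ into consecutive \emph{windows}, where the window starting at $b$ consists of the elements of $[K]$ in $[b,(1+\gamma)b]$. There are $O(\gamma^{-1}\log K)=O(q\log^2K)$ windows, and never more than $K$.

\begin{definition}\label{def:goals}
Let $J=\{b,\ldots,b'\}$ be a window and put $\rho=b^{-w}\ln M$. A \emph{test} marks each tuple of $[K]^w$ independently with probability $1-e^{-\rho}$. Draw $M$ independent tests for $J$. A set $D$ \emph{passes} if at least one of these tests has no mark in $D^w$. The window contributes the two goals
\[
\{D:|D|<b\}\cup\{D:|D|\in J\text{ and }D\text{ passes}\}\qquad\text{and}\qquad\{D:|D|\le b'\}.
\]
\end{definition}

A subset of a passing set passes, so these families are goals. Taken over all windows, they are nested. The nonempty sets have at most $2K$ different signatures, and two nonempty sets with the same signature have sizes in the same window.

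\subsection{Guarantees}

\begin{definition}
A prior is \emph{exclusive} if, for every $k$ and every length, any two functions of $V_k$ accept equal or disjoint sets of prefixes of that length. A \emph{dead end} is an incomplete prefix that some function of some $V_k$ accepts while rejecting both of its one-bit extensions.
\end{definition}

\begin{restatable}{theorem}{upperthm}\label{thm:upper}
For all $2\le q\le K$, there is a nested set $G$ of $O(q\log^2K)$ goals with the following property. For every aggregation of $K$ sub-problems and every exclusive $q$-prior, every run of Algorithm~\ref{alg:main} satisfies:
\begin{enumerate}
\item $T\le K^{O(1)}$ if the prior has no dead end;
\item $T\le n\,K^{O(q\log K)}$ in all cases.
\end{enumerate}
All implied constants are absolute.
\end{restatable}

We sketch the proof of item 1; the details are in Appendix~\ref{app:main}. Every failed attempt was predicted to succeed by some hypothesis. By exclusivity, these hypotheses can be written as words in $[q]^K$, and a long run produces many words whose differences all have the same signature. Among them we find $N$ words whose $\binom N2$ differences are far from one another. The random tests treat these differences almost independently. There are only $q^{KN}$ choices of $N$ words, so for a suitable polynomial $N$ no choice gives all the differences the same signature.

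\paragraph{Discussion of Assumptions in Theorem~\ref{thm:upper}}
Exclusivity says that the hypotheses about a sub-problem are rival answers. Guessing problems are exclusive and have no dead end, so item 1 applies to all the counterexamples of Theorem~\ref{thm:lower}. The prior need not be factorized, and the order of the variables is arbitrary.

The theorem also covers the counterexamples of \citet{pinon2025barriers} that have two monotonic value functions per sub-problem, one of them optimal. (A function is monotonic if it rejects all extensions of a rejected prefix.) Their assumptions force the two functions to accept different first bits, which makes the prior exclusive.

The next theorem describes what happens without exclusivity. Its last item shows that this assumption cannot be dropped from Theorem~\ref{thm:upper}. The proof is in Appendix~\ref{app:general}.

\begin{restatable}{theorem}{generalthm}\label{thm:general}
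Let $q\ge2$.
\begin{enumerate}
\item For $1\le m\le K$, there are $m$ subset goals such that $T\le m\,q^{\lceil K/m\rceil}$ for every $q$-prior.
\item For $q\le K$, there are $O(\sqrt{Kq}\log^{3/2}K)$ counting goals such that $T=O(Kq\log K)$ for every $q$-prior without dead ends.
\item For $3\le q\le K$ and every set of $m$ goals, there are an aggregation with $O(K^2)$ variables and a $q$-prior without dead ends such that, with $\mu=m+1$,
\[
\log_2\E[T]\ge\frac{Kq}{100\,\mu(\mu+q)\log_2(2K)}-5.
\]
\end{enumerate}
\end{restatable}

\paragraph{Interpretation of Theorems~\ref{thm:upper} and~\ref{thm:general}}
Together with Theorem~\ref{thm:lower}, these results give Table~\ref{tab:main}. For exclusive priors without dead ends, the number of goals is governed by the uncertainty $q$ about one sub-problem, and the number of sub-problems enters only through logarithms. Far below this threshold we also know the cost of having too few goals: if $1\le m\le K$ and $q\ge e^2(m+1)^2$, the best worst-case expected number of attempts is $q^{\Theta(K/m)}$.

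The results can also be read as statements about rewards. Nested goals are the superlevel sets of a single reward, namely the number of goals reached. The Bellman equation for a monotone reward holds exactly when it holds for each superlevel set. Hence, for exclusive priors without dead ends and $q\le K^{1-\varepsilon}$, an auxiliary monotone reward with $\log_2q+\Theta(\log\log K)$ bits is necessary and sufficient. A reward that depends only on the number of solved sub-problems needs $\frac12\log_2(Kq)-O(\log\log K)$ bits.

\section{Discussion}\label{sec:disc}

\paragraph{Summary}
We measured the barrier for Bellman-based learning by the number of abstract goals needed to remove it. For priors without dead ends, we determined this number up to logarithmic factors for three kinds of goals, both with and without exclusivity.

\paragraph{Limitations}
A factor $\log K$ separates our bounds for arbitrary goals. With dead ends, Theorem~\ref{thm:upper} gives only a quasi-polynomial bound, and only for polylogarithmic $q$. The prior in item 3 of Theorem~\ref{thm:general} is not factorized. For factorized priors that have no dead end but are not exclusive, we only know that the answer lies between $q$ and $\sqrt{Kq}$, up to logarithmic factors.

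Theorem~\ref{thm:upper} is an existence result with large constants: the proof gives $T\le4K^{26}$ for large $K$. We count attempts, and we do not charge for evaluating the goals or maintaining the hypotheses.

The lower bounds concern Algorithm~\ref{alg:main} with goals fixed before the problem is chosen. They do not cover goals that change during the run, goals whose values are not determined by the values of the sub-problems, or other sampling policies.

\paragraph{Conclusion}
A Bellman-based learner can solve an aggregation efficiently with far fewer goals than sub-problems. The choice of goals matters: the best ones can be exponentially more economical than sub-task completion or partial credit. An explicit and efficiently computable family with this property remains to be found.

\begin{thebibliography}{99}

\bibitem[Ajtai \& Linial(1993)]{ajtai1993influence}
M.~Ajtai and N.~Linial. The influence of large coalitions. \emph{Combinatorica}, 13, 1993.

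\bibitem[Andrychowicz et~al.(2017)]{andrychowicz2017hindsight}
M.~Andrychowicz et~al. Hindsight experience replay. \emph{NeurIPS}, 2017.

\bibitem[Bartal et~al.(2005)]{bartal2005metric}
Y.~Bartal, N.~Linial, M.~Mendel, and A.~Naor. On metric Ramsey-type phenomena. \emph{Annals of Mathematics}, 162, 2005.

\bibitem[Chen et~al.(2026)]{chen2026matched}
G.~Chen, Z.~Yu, B.~Li, H.~Wang, S.~Tian, Y.~Xie, P.~Yuan, and X.~Meng. The matched-outcome paradox: Minimax topologies for credit assignment in verifiable RL. arXiv:2612.28033, 2026.

\bibitem[Erd\H{o}s(1947)]{erdos1947remarks}
P.~Erd\H{o}s. Some remarks on the theory of graphs. \emph{Bulletin of the AMS}, 53, 1947.

\bibitem[Fu et~al.(2026)]{fu2026long}
P.~Fu, K.~Frans, O.~Rybkin, S.~Levine, and A.~Kumar. Long-horizon language model reinforcement learning via progressive point matching. arXiv:2609.07303, 2026.

\bibitem[Nangue~Tasse et~al.(2020)]{tasse2020boolean}
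G.~Nangue~Tasse, S.~James, and B.~Rosman. A Boolean task algebra for reinforcement learning. \emph{NeurIPS}, 2020.

\bibitem[Pinon et~al.(2025)]{pinon2025barriers}
B.~Pinon, R.~Jungers, and J.-C. Delvenne. Theoretical barriers in Bellman-based reinforcement learning. arXiv:2502.11968, 2025.

\bibitem[Plotkin(1960)]{plotkin1960binary}
M.~Plotkin. Binary codes with specified minimum distance. \emph{IRE Transactions on Information Theory}, 6, 1960.

\bibitem[Russo \& Van~Roy(2013)]{russo2013eluder}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem[Saxena et~al.(2026)]{saxena2026vadar}
S.~Saxena, M.~Goel, S.~Venkataraman, S.~Patil, and M.~Simchowitz. VaDar: Implicit goal conditioning via value disaggregation. arXiv:2610.26629, 2026.

\bibitem[Schaul et~al.(2015)]{schaul2015universal}
T.~Schaul, D.~Horgan, K.~Gregor, and D.~Silver. Universal value function approximators. \emph{ICML}, 2015.

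\bibitem[Sun et~al.(2019)]{sun2019model}
W.~Sun, N.~Jiang, A.~Krishnamurthy, A.~Agarwal, and J.~Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. \emph{COLT}, 2019.

\bibitem[Sutton et~al.(2011)]{sutton2011horde}
R.~S. Sutton et~al. Horde: A scalable real-time architecture for learning knowledge from unsupervised sensorimotor interaction. \emph{AAMAS}, 2011.

\bibitem[Talagrand(1996)]{talagrand1996increasing}
M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 16, 1996.

\bibitem[Terr\'es-Caballero \& van Hoof(2026)]{terres2026goal}
E.~Terr\'es-Caballero and H.~van Hoof. A goal-set characterization of task composition in the Boolean task algebra. arXiv:2606.04053, 2026.

\bibitem[Wen \& Van~Roy(2013)]{wen2013efficient}
Z.~Wen and B.~Van~Roy. Efficient exploration and value function generalization in deterministic systems. \emph{NeurIPS}, 2013.

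\end{thebibliography}

\appendix

\section{Proofs of the Main Theorems}\label{app:main}

\subsection{The Lower Bounds}

Given $U\subseteq[K]$, let $\mathbf D$ be the random subset of $U$ that contains each element independently with probability $1-1/q$.

\begin{lemma}\label{lem:dull}
Let $\mathcal A$ be a family of nonempty sets on which $R$ is constant, and suppose that $\Pr[\mathbf D\notin\mathcal A]\le\delta$. Then $\E[T]\ge1/(2\delta)$ on every guessing problem with hard set $U$.
\end{lemma}

\begin{proof}
Identify each hypothesis with the complete assignment that it guesses, viewed as a word with one symbol per sub-problem. We have $V^t[s]=V^t[[s,0]]+V^t[[s,1]]$, so the probabilities of the policy telescope and $x^t$ is uniform on $V^t$. Equation~\eqref{eq:inner} removes nothing. Equation~\eqref{eq:leaf} removes $h$ only if $R(d(x^t,h))\neq R(d(x^t,h^*))$.

For fixed $x\in V^0$ and uniform $h\in V^0$, the set $d(x,h)$ is distributed as $\mathbf D$. Hence at most $\delta|V^0|$ hypotheses $h$ have $d(x,h)\notin\mathcal A$.

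Call attempt $t$ \emph{typical} if $d(x^t,h^*)\in\mathcal A$. A typical attempt fails and removes at most $\delta|V^0|$ hypotheses. After $t<1/\delta$ typical attempts, the next one is therefore typical with probability at least $1-\delta/(1-t\delta)$. Multiplying these bounds gives $\Pr[T>t]\ge1-t\delta$ for $t\le1/\delta$. Thus $\E[T]\ge\int_0^{1/\delta}(1-t\delta)\,dt=1/(2\delta)$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $\Delta$ be a function of the set size, and put $\mathcal A(U)=\{D\subseteq U:|U\setminus D|<\Delta(|U|)\}$. From any $U_0\subseteq[K]$, at most $m$ replacements of the current set $U$ by a member of $\mathcal A(U)$ lead to a set $U$ such that every goal of $G$ is constant on $\mathcal A(U)$.

If $U_0\ne\emptyset$ and $\Delta$ is the constant $\lceil|U_0|/(m+1)\rceil$, then $|U|\ge\Delta$, the members of $\mathcal A(U)$ are nonempty, and $R$ is constant on $\mathcal A(U)$.
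\end{lemma}

\begin{proof}
If $g\in G$ is not constant on $\mathcal A(U)$, replace $U$ by a member of $\mathcal A(U)\cap g$. All subsets of the new set belong to $g$, so $g$ is never used again. For the second statement, $(m+1)(\Delta-1)<|U_0|$ gives $|U|\ge|U_0|-m(\Delta-1)>\Delta-1$. So $\emptyset\notin\mathcal A(U)$, and $g_0$ is constant on $\mathcal A(U)$ too.
\end{proof}

\lowerthm*

\begin{proof}
In each case we choose $U$ and $\mathcal A$, then apply Lemma~\ref{lem:dull}. Note that $|U\setminus\mathbf D|$ is binomial with mean $|U|/q$.

\emph{Item 1.} Apply Lemma~\ref{lem:descent} to $U_0=[K]$ with $\Delta(u)=3u/(2q)$. Since $1-z\ge e^{-2z}$ on $[0,3/4]$, we get
\[
|U|\ge K\Big(1-\frac3{2q}\Big)^m\ge Ke^{-3m/q}.
\]
The members of $\mathcal A(U)$ are nonempty because $\Delta(u)<u$. The Chernoff bound gives $\delta=\exp(-|U|/(10q))$.

\emph{Item 2.} Apply Lemma~\ref{lem:descent} to $U_0=[K]$ with $\Delta=\lceil K/\mu\rceil$. Then
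\[
\Pr[\mathbf D\notin\mathcal A(U)]\le\binom K\Delta q^{-\Delta}\le(e\mu/q)^\Delta.
\]

\emph{Item 3.} Let $\Delta=\lceil K/\mu\rceil$ and start from $U=[K]$. While the set $S$ of some goal satisfies $0<|S\cap U|<\Delta$, delete $S$ from $U$. This happens at most $m$ times, so $|U|\ge\Delta$ at the end. Let $\mathcal A$ consist of the nonempty subsets of $U$ that meet every such $S$ meeting $U$. A union bound gives $\delta=\mu q^{-\Delta}$.

\emph{Item 4.} If $K<4\mu$, the claimed bound is less than $1$. Otherwise, choose an open subinterval of $(0,K/2)$ of length $K/(2\mu)$ that contains no threshold of $G$. Choose $U$ so that $\E|\mathbf D|=|U|(1-1/q)$ is within $1/2$ of its midpoint. Let $\mathcal A$ consist of the sets whose size lies in the interval.

To leave the interval, $|\mathbf D|$ must deviate from its mean by at least $\lambda=K/(8\mu)$. Its variance is at most $K/q$. Bernstein's inequality gives
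\[
\Pr[\mathbf D\notin\mathcal A]\le2\exp\Big(-\frac{\lambda^2}{2K/q+2\lambda/3}\Big)\le2\exp\Big(-\frac{Kq}{128\mu(\mu+q)}\Big).\qedhere
\]
\end{proof}

\subsection{A Ramsey Property of the Goals}

In this subsection and the next, $2\le q\le K$ and $K$ exceeds a sufficiently large absolute constant. We use the parameters of Section~\ref{sec:goals}, together with $N=K^6$ and $L=N^4$. Note that $\gamma\le\eta/4$ and $(1+\gamma)^w\le e^{1/5}\le5/4$.

\begin{lemma}\label{lem:window}
Let $J$ be a window starting at $b$. Let $B_1,\ldots,B_P$, with $P\le K^{12}$, be sets with sizes in $J$ such that $|B_i\triangle B_j|\ge\eta b$ for $i\neq j$. Each of the following statements fails with probability at most $e^{-M/4}+e^{-P/(40K^3)}$.
\begin{enumerate}
\item[(a)] Some $B_j$ does not pass.
\item[(b)] Some $B_j$ passes.
\item[(c)] For some $j$, the set $B_j\setminus\{k\}$ passes and $B_j$ does not.
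\end{enumerate}
In (c), $k$ is a fixed element of all the $B_j$, and we assume that $|B_j|>b$ for all $j$.
\end{lemma}

\begin{proof}
For $i\ne j$ we have $|B_i\cap B_j|\le(1+\gamma)b-\eta b/2\le(1-\eta/4)b$. Let $Z=\bigcup_{i<j}(B_i\cap B_j)^w$ be the set of shared tuples. Then
\[
\rho|Z|\le P^2e^{-\eta w/4}\ln M\le K^{24}K^{-26}\cdot8\ln K\le1/K.
\]
Call a test \emph{clean} if it has no mark in $Z$. Each test is clean with probability at least $e^{-1/K}\ge0.9$. By Hoeffding's inequality, at least $M/2$ tests are clean, except with probability at most $e^{-M/4}$.

Condition on the marks in $Z$, and assume that at least $M/2$ tests are clean. The sets $B_j^w\setminus Z$ are disjoint, so in each of (a), (b) and (c) the events for different $j$ are now independent. It suffices to show that each has probability at least $1/(40K^3)$.

Fix $j$. Put $A=B_j$ for (a) and (b), and $A=B_j\setminus\{k\}$ for (c). Since $|A|\in J$, we have $\ln M\le\rho|A|^w\le\frac54\ln M$. A given test has no mark in $A^w\setminus Z$ with probability
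\[
\alpha=\exp(-\rho|A^w\setminus Z|)\in[M^{-5/4},\,2/M].
\]
With probability $(1-\alpha)^M\ge1/10$, every test has a mark in $A^w\setminus Z$, and $A$ does not pass. This proves (a).

For a clean test $i$, let $E_i$ be the event that $i$ is the only test with no mark in $A^w\setminus Z$. These events are disjoint, and each implies that $A$ passes. Their total probability is at least $\frac M2\cdot M^{-5/4}\cdot\frac1{10}=1/(20K^2)$. This proves (b).

For (c), at least $b^{w-1}$ tuples of $B_j^w$ begin with $k$. Hence
\[
\rho\,|B_j^w\setminus(A^w\cup Z)|\ge\frac{\ln M}{b}-\frac1K\ge\frac1K.
\]
Independently of $E_i$, test $i$ has a mark in this set with probability at least $1-e^{-1/K}\ge1/(2K)$. If both events occur, then $A$ passes and $B_j$ does not. The total probability is at least $1/(40K^3)$.
\end{proof}

\begin{definition}
A set of $N$ words in $[q]^K$ is \emph{scattered} if the differences $B,B'$ of any two distinct pairs of its words satisfy $|B\triangle B'|\ge\eta|B|$.
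\end{definition}

The next proof uses the union bound of \citet{erdos1947remarks}: there are quadratically many constraints, and the description of the words has only linear length.

\begin{lemma}\label{lem:ramsey}
The tests can be chosen so that every scattered set $Y$ has the following properties.
\begin{enumerate}
\item[(i)] The differences of the pairs of $Y$ do not all have the same signature.
\item[(ii)] If all words of $Y$ agree at coordinate $k$, some pair has a difference $D$ with $R(D)\neq R(D\cup\{k\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $Y$. Property (i) holds automatically unless the sizes of all differences lie in one window. In that case it follows from statements (a) and (b) of Lemma~\ref{lem:window}, with $P=\binom N2$.

Fix $k$ as in (ii). The property holds automatically unless $|D|$ and $|D|+1$ share a window for every difference $D$. In that case one window serves $P\ge\binom N2/K\ge K^{11}/4$ pairs. The property then follows from statement (c), applied to the sets $D\cup\{k\}$ of these pairs.

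So $Y$ violates the lemma with probability at most $2(K+2)e^{-K^8/160}$. There are at most $q^{KN}\le e^{K^7\ln K}$ choices of $Y$. The product of these two numbers is less than $1$.
\end{proof}

\subsection{Finding Scattered Sets}

Given $X\subseteq[q]^K$ and $\sigma>0$, a \emph{cluster} of $X$ is a set of the form
\[
\{y\in X:|d(x,y)\triangle D|\le\sigma\},\qquad x\in X,\quad D\subseteq[K].
\]

\begin{lemma}\label{lem:sample}
Suppose that $X$ is nonempty, all its distances are at most $\sigma/\eta$, and every cluster has at most $|X|/L$ elements. Then $X$ contains a scattered set.
\end{lemma}

\begin{proof}
Draw $y^1,\ldots,y^N$ independently and uniformly from $X$. Given two distinct pairs of indices, choose an index that belongs only to the first, and condition on all the other draws. The two differences have a symmetric difference of size at most $\sigma$ only if the remaining draw falls in a fixed cluster. This has probability at most $1/L$.

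There are fewer than $N^4=L$ choices of two pairs. So, for some outcome, all these symmetric differences have size greater than $\sigma$. The words are then distinct, since $y^i=y^j$ would give $d(y^l,y^i)=d(y^l,y^j)$ for any third index $l$. They form a scattered set.
\end{proof}

We use the counting fact behind the bound of \citet{plotkin1960binary}.
\begin{quote}
(P) A list of $2q$ words in $[q]^K$ has fewer than $2q^2$ pairs, and at each coordinate at least $q$ of these pairs agree.
\end{quote}
Indeed, at each coordinate at least $q$ of the words repeat an earlier symbol.

\begin{lemma}\label{lem:find}
A set $W\subseteq[q]^K$ contains a scattered set in each of the following cases:
\begin{enumerate}
\item[(i)] $|W|\ge2qL$, and the distances between distinct words of $W$ lie in one window;
\item[(ii)] $|W|\ge L^{2q\ell}$, where $\ell=\lceil\log_2(K+1)\rceil$.
\end{enumerate}
\end{lemma}

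\begin{proof}
(i) Let the window start at $b$, and put $\sigma=2\eta b$. By Lemma~\ref{lem:sample}, it suffices to show that every cluster has fewer than $2q$ words.

Suppose that the cluster given by $x$ and $D$ contains $2q$ words. Then $|D|\le(1+\gamma)b+\sigma$. Any two of these words satisfy $d(y,z)\subseteq d(x,y)\cup d(x,z)$, so $|d(y,z)\cap D|\ge b-2\sigma$. Averaging over the pairs and using (P) gives
\[
b-2\sigma\le\Big(1-\frac1{2q}\Big)|D|\le b-\frac b{2q}+\gamma b+\sigma.
\]
Hence $1/(2q)\le6\eta+\gamma\le7/(40q)$, a contradiction.

(ii) We first restrict to one scale by a standard net argument \citep[see][]{bartal2005metric}. Let $f(j)$ be the largest number of words of $W$ at distance less than $2^j$ from a word of $W$. Since $f(0)=1$ and $f(\ell)=|W|$, some $j\in[\ell]$ satisfies $f(j)\ge L^{2q}f(j-1)$.

Put $a=2^{j-1}$. In a ball attaining $f(j)$, take a maximal subset $X_1$ with pairwise distances at least $a$. Every word of the ball is at distance less than $a$ from $X_1$, so $|X_1|\ge L^{2q}$. The distances between distinct words of $X_1$ lie in $[a,4a]$.

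Put $\sigma=4\eta a=a/(10q)$, and suppose that $X_1$ contains no scattered set. For $i=1,\ldots,2q$, Lemma~\ref{lem:sample} provides $x^i\in X_i$ and $D_i$ whose cluster $X_{i+1}\subseteq X_i$ has more than $|X_i|/L$ elements. In particular, $X_{2q+1}$ contains two distinct words $y,z$. For $i<l\le2q$, define
\[
E_{il}=\big(d(x^i,y)\cup d(x^i,z)\big)\setminus d(x^i,x^l).
\]
The words $y,z,x^l$ all belong to $X_{i+1}$, so each of these three differences is within $\sigma$ of $D_i$. Thus $|E_{il}|\le3\sigma$.

Every $k\in d(y,z)$ belongs to $E_{il}$ whenever $x^i$ and $x^l$ agree at $k$. By (P),
\[
qa\le\sum_{i<l}|E_{il}|\le6q^2\sigma=\tfrac35qa,
\]
a contradiction.
\end{proof}

\subsection{The Upper Bound}

The following lemma holds for every prior and every set of goals.

\begin{lemma}\label{lem:witness}
For every failed attempt $t$, there are a hypothesis $h^t\in V^t$ and a prefix $s_t$ of $x^t$ such that $D(h^t,s_t)=\emptyset$ and one of the following holds.
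\begin{itemize}
\item The attempt is \emph{complete}: $s_t=x^t$.
\item The attempt is \emph{blocked}: the next variable after $s_t$ belongs to some $p_k$, and $h^t_k$ rejects both one-bit extensions of $s_t^{(k)}$.
\end{itemize}
In both cases $h^t\notin V^{t+1}$. If the prior has no dead end, every failed attempt is complete.
\end{lemma}

\begin{proof}
The empty state has a positive count because $h^*\in V^t$. Let $s_t$ be the longest prefix of $x^t$ with $V^t[s_t]>0$, and let $h^t$ be one of the hypotheses counted. If $s_t\neq x^t$, both successors of $s_t$ have count zero, since otherwise the policy would have moved to a successor with positive count. The attempt is then blocked. For the goal $g_0$, the hypothesis $h^t$ violates \eqref{eq:leaf} in the complete case and \eqref{eq:inner} in the blocked case.
\end{proof}

\upperthm*

\begin{proof}
Lemma~\ref{lem:witness} gives $T\le|V^0|\le K^K$ with no goal at all, which settles the case of bounded $K$. For large $K$, take the goals of Definition~\ref{def:goals} with the tests of Lemma~\ref{lem:ramsey}.

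Fix a depth $i$. All states $s$ of length $i$ give local prefixes $s^{(k)}$ of the same length. For each $k$, label with elements of $[q]$ the distinct sets of prefixes of that length accepted by functions of $V_k$. This assigns a word $\omega_i(h)\in[q]^K$ to each hypothesis. By exclusivity, for every state $s$ of length $i$ and all hypotheses $h,h'$,
\begin{equation}\label{eq:hamming}
D(h,s)=\emptyset\quad\Longrightarrow\quad D(h',s)=d(\omega_i(h),\omega_i(h')).
\end{equation}

\emph{Complete attempts.} Group them by the signature $R(F(x^t))$. There are at most $2K$ groups. Let $t<t'$ belong to one group. The hypothesis $h^{t'}$ survived attempt $t$, so \eqref{eq:leaf} and \eqref{eq:hamming} give
\[
R\big(d(\omega_n(h^t),\omega_n(h^{t'}))\big)=R(F(x^t))\neq R(\emptyset).
\]
The words of a group are therefore distinct. Their differences all have the same signature, so their distances lie in one window. By Lemma~\ref{lem:ramsey}(i), these words contain no scattered set. By Lemma~\ref{lem:find}(i), the group has fewer than $2qL$ attempts. In total there are fewer than $4KqL\le4K^{26}$ complete attempts. This proves item 1.

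\emph{Blocked attempts.} Group them by the length $i$ of $s_t$, which determines the sub-problem $k$, and by the function $h_k^t$. There are at most $nq$ groups. Let $t<t'$ belong to one group, and put
\[
D=D(h^{t'},s_t)=d(\omega_i(h^t),\omega_i(h^{t'})).
\]
Since $h_k^{t'}=h_k^t$, we have $k\notin D$ and $D(h^{t'},[s_t,a])=D\cup\{k\}$ for both values of $a$. The hypothesis $h^{t'}$ survived attempt $t$, so \eqref{eq:inner} gives $R(D)=R(D\cup\{k\})$. Because of the main goal, this forces $D\neq\emptyset$.

The words of a group are thus distinct and agree at $k$. By Lemma~\ref{lem:ramsey}(ii), they contain no scattered set. By Lemma~\ref{lem:find}(ii), the group has fewer than $L^{2q\ell}$ attempts. Altogether, $T\le4K^{26}+nqK^{48q\ell}$, which proves item 2.
\end{proof}

\section{Results for Priors That Are Not Exclusive}\label{app:general}

\generalthm*

\begin{proof}[Proof of item 1]
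Partition $[K]$ into $m$ blocks of size at most $\lceil K/m\rceil$, and take the subset goal of each block. Consider a failed attempt $t$, with $h^t$ as in Lemma~\ref{lem:witness}. Let $k$ be the blocking sub-problem if the attempt is blocked, and any element of $F(x^t)$ otherwise. Let $S$ be the block containing $k$.

Every hypothesis that agrees with $h^t$ on $S$ violates a Bellman equation for the goal of $S$, and is removed. So the pair $(S,h^t|_S)$ never occurs again, and $h^t|_S\neq h^*|_S$. There are therefore at most $m(q^{\lceil K/m\rceil}-1)$ failed attempts.
\end{proof}

\begin{proof}[Proof of item 2]
We use the determinant argument that bounds the eluder dimension of linear functions \citep{russo2013eluder}. Let $\tau=\lceil CKq\ln K\rceil$ for a large absolute constant $C$, and let $\varepsilon=\tau^{-1/2}$. Form windows as in Section~\ref{sec:goals}, with $\varepsilon$ in place of $\gamma$, and take the counting goal at the right end of each. This gives $O(\varepsilon^{-1}\log K)=O(\sqrt{Kq}\log^{3/2}K)$ goals.

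Suppose that attempts $0,\ldots,\tau-1$ all fail. They are all complete. Index coordinates by the pairs $(k,v)$ with $v\in V_k$, and let $\nu\le Kq$ be their number. Define vectors in $\mathbb R^\nu$ by
\[
\theta_t(k,v)=\ind[h^t_k=v],\qquad\phi_t(k,v)=\frac1K-\frac{\ind[v\text{ rejects }(x^t)^{(k)}]}{|F(x^t)|}.
\]
Then $\|\theta_t\|^2=K$, $\|\phi_t\|^2\le\nu$, and
\[
\langle\phi_t,\theta_{t'}\rangle=1-\frac{|D(h^{t'},x^t)|}{|F(x^t)|}.
\]
This equals $1$ for $t'=t$. For $t'>t$, the two sizes lie in one window by \eqref{eq:leaf}, so its absolute value is at most $\varepsilon$.

Put $\Sigma_t=I/K+\sum_{u<t}\phi_u\phi_u^\top$. For $t<\tau$ we have $\theta_t^\top\Sigma_t\theta_t\le1+\tau\varepsilon^2=2$. The Cauchy--Schwarz inequality gives $\phi_t^\top\Sigma_t^{-1}\phi_t\ge1/2$, and hence $\det\Sigma_{t+1}\ge\frac32\det\Sigma_t$. On the other hand, $\det\Sigma_\tau\le(\operatorname{tr}\Sigma_\tau/\nu)^\nu\le(1/K+\tau)^\nu$. It follows that
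\[
(3/2)^\tau\le(1+K\tau)^{Kq}.
\]
As $2\le q\le K$, this is false when $C$ is large enough. So $T\le\tau$.
\end{proof}

\begin{proof}[Proof of item 3]
Put
\[
r=\Big\lfloor\frac{Kq}{100\mu(\mu+q)}\Big\rfloor,\qquad j=\Big\lfloor\frac r{\log_2(2K)}\Big\rfloor,\qquad u=2\mu r\le K.
\]
It suffices to prove $\E[T]\ge2^{j-3}$, and we may assume that $j\ge1$.

\emph{A set of words.} Take $u$ disjoint blocks of $[K]$, each of size $\lfloor K/u\rfloor$. Consider the words of $\{0,\ldots,q-1\}^K$ with exactly one nonzero entry in each block and none elsewhere. Each block offers
\[
Q=(q-1)\lfloor K/u\rfloor\ge\frac{qK}{4u}\ge12\mu
\]
choices. Say that two words \emph{share} an entry if they have the same nonzero symbol at the same position. A given word shares $r$ or more entries with at most a fraction $\binom urQ^{-r}\le(2e\mu/Q)^r\le2^{-r}$ of all these words. We can therefore choose greedily $2^r$ words, any two of which share fewer than $r$ entries.

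Apply Lemma~\ref{lem:descent}, with $\Delta=2r$, to the support of each chosen word $y$, and set the deleted entries to zero. The new support $U_y$ has at least $2r$ elements, and
\begin{equation}\label{eq:margin}
R(D)=R(U_y)\qquad\text{whenever }D\subseteq U_y\text{ and }|U_y\setminus D|<2r.
\end{equation}
Since $2^r/K^j\ge2^j$, we can keep $2^j$ words whose supports have the same $j$ smallest elements. Call this common set $S$. Overwrite the entries of these words on $S$ with the $2^j$ different patterns of $\{1,2\}^S$. The supports are unchanged, and any two words now share fewer than $r+j\le2r$ entries. Finally, add the zero word.

\emph{The problem and the prior.} Each $p_k$ has $2K+\lceil\log_2q\rceil$ variables, and its only solution is the zero assignment. The variables of the sub-problems in $S$ come first. For $1\le c<q$, let $A_c$ consist of the assignments made of $i$ zeros for some $0\le i<2K$, then a one, then the $\lceil\log_2q\rceil$-bit code of $c$, then zeros. These sets are disjoint.

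The prior consists of our $2^j+1$ words, read as hypotheses in the following way.
\begin{itemize}
\item At every position $k$, the symbol $0$ stands for $v_k^*$.
\item For $k\in S$, the symbols $1$ and $2$ stand for two different wrong guesses.
\item For $k\notin S$, a symbol $c\neq0$ stands for the function that accepts the prefixes of the zero assignment and of the members of $A_c$.
\end{itemize}
This is a $q$-prior without dead ends, and Equation~\eqref{eq:inner} removes none of its hypotheses.

\emph{The run.} While it assigns the sub-problems of $S$, the policy selects a uniformly random $y\in V^t$, as in Lemma~\ref{lem:dull}. From then on it is guided by $y$ alone. The attempt succeeds only if $y$ is the zero word.

Suppose that $y\neq0$. Every sub-problem outside $U_y$ receives the zero assignment. A sub-problem $k\in U_y\setminus S$ receives an assignment in $A_{y_k}$, unless $2K$ consecutive fair choices all give zero. Call the latter event an \emph{exception}. An attempt contains an exception with probability at most $K4^{-K}$.

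If there is no exception, then $F(x^t)=U_y$, and every other hypothesis $z$ has
\[
D(z,x^t)=\{k\in U_y:z_k\neq y_k\}.
\]
This set omits fewer than $2r$ elements of $U_y$, so $z$ survives by \eqref{eq:margin}. Only $y$ is removed.

Until the first exception, the algorithm thus samples its $2^j+1$ hypotheses without replacement. As $j\le K$,
\[
\Pr[T>2^{j-1}]\ge\frac12-2^{j-1}K4^{-K}\ge\frac14.
\]
Hence $\E[T]\ge2^{j-3}$.
\end{proof}

\end{document}
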